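\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\B}{\mathcal{B}_\beta}
\newcommand{\K}{\mathcal{K}_\beta}
\newcommand{\Opt}{\mathcal{O}_\beta}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{On the Tightness and Optimality of the Cone Rule\\ of Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cone rule of Fampa and Lee extends the classical 100\% rule. From the ranges that a solver reports for the $m$ right-hand side entries, it builds a cone of right-hand sides for which the unseen basis stays feasible. Fampa and Lee characterized when this is the whole feasibility cone, assuming that the basic solution is non-degenerate and that no basic column is a coordinate direction; their test takes $O(m^4)$ operations. We remove both assumptions, and we find all right-hand sides at which the rule is tight in time linear in the number of non-zeros of the basis. Up to scaling there is at most one, as soon as four basic columns are not coordinate directions. We then pass from the cone rule to all rules that use the same information. For $m\geq5$, we prove that no valid rule ever certifies a right-hand side that the cone rule does not. For $m\leq4$, the same holds outside two explicit degenerate families, for which we give the best rule. Finally, we determine the worst-case solid angle captured by the rule for every basis with a positive inverse. This proves a conjecture of Fampa and Lee on autoregressive bases, and extends it from $m=3$ to all $m$.
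\end{abstract}

\section{Introduction}\label{sec:int}

A linear-programming solver usually reports how far each right-hand side entry can move, on its own, before the final basis becomes infeasible. Often the user does not see the basis. The 100\% rule of Bradley, Hax and Magnanti \cite[Sec.~3.7]{BHM} uses convexity to turn these ranges into a certificate for simultaneous changes. Recently, Fampa and Lee \cite{FL} used homogeneity as well. Their \emph{cone rule} certifies more, and it still takes linear time.

To fix the setting, consider
\begin{equation}\tag{P}
\min\{c^\top x~:~Ax=b,~x\geq\zero\},
\end{equation}
where $A$ has $m\geq2$ linearly independent rows. Let $\beta$ be a basis, with non-singular basis matrix $A_\beta=[g^1|\cdots|g^m]$. It is feasible exactly for the right-hand sides in $\B:=\cone\{g^1,\ldots,g^m\}$. For $b\in\B$, the cone rule certifies a subcone $\K(b)$ of $\B$. We say that the rule is \emph{tight} at $b$, or that $b$ is a \emph{witness}, if $b\in\B$ and $\K(b)=\B$.

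The main theorem of Fampa and Lee \cite[Theorem~5.6]{FL} decides, for $m\geq3$, whether there is a witness in the interior of $\B$, provided that no column of $A_\beta$ has a single non-zero entry. So it excludes degenerate basic solutions and bases containing a slack column. Both are common, and both are left open in general in \cite[\S11]{FL}. The theorem also concerns one particular rule. When that rule is not tight, it does not say whether a cleverer use of the same ranges could be. We decide tightness for every basis and every right-hand side, both for the cone rule and for the best possible rule.

\head{Organization and contributions.}
In \S\ref{sec:rule}, we recall the cone rule and what is known about it.
In \S\ref{sec:tight}, we characterize tightness with no hypothesis on $A_\beta$ or $b$ (Theorem~\ref{thm:char}). We then describe the set of all witnesses, establish uniqueness, and reduce the cost from $O(m^4)$ to linear in the size of the input, with no need for $A_\beta^{-1}$ (Theorem~\ref{thm:set}). Two corollaries confirm the codimension predicted in \cite{FL} and give the exact threshold for banded bases.
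In \S\ref{sec:opt}, we determine the largest region that can be certified from the reported ranges (Theorem~\ref{thm:opt}). It is $\K(b)$, except for one degenerate family with $m=3$ and one with $m=4$.
In \S\ref{sec:worst}, we find how far from tight the rule can be when $A_\beta^{-1}$ is positive (Theorem~\ref{thm:worst}).
In \S\ref{sec:conc}, we mention what remains open.

\head{Notation.}
We mostly follow \cite{FL}. The standard unit vectors are $\e_i$, their sum is $\e$, and $H:=A_\beta^{-1}$. We call a column of $A_\beta$ \emph{slack} if it has exactly one non-zero entry, and \emph{structural} otherwise. We write $r$ for the number of structural columns, and $N$ for the number of non-zeros of $A_\beta$, so $m\leq N\leq m^2$. Running times count arithmetic operations and comparisons, with $A_\beta$ stored as a list of sparse columns. For the standard facts on polyhedra that we use, see \cite{Ziegler}.

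\section{The cone rule for the right-hand side}\label{sec:rule}

Let $b\in\B$. The set $\{\theta\in\R: b+\theta\e_i\in\B\}$ is a closed interval, with endpoints $L_i\leq0\leq U_i$. At least one endpoint is finite, because $\B$ is pointed. We call $(b,L,U)$ the \emph{report}. The cone $\K(b)$ has one generator for each of the $2m$ bounds: the point $b+L_i\e_i$ or $b+U_i\e_i$ if the bound is finite, and the direction $-\e_i$ or $\e_i$, respectively, if it is infinite. Equivalently, $\K(b)$ is the smallest closed convex cone containing the points
\begin{equation}\label{eq:cross}
b+\theta\e_i\qquad(i=1,\ldots,m,\quad \theta\in\R,\quad L_i\leq\theta\leq U_i).
\end{equation}

Under the hypotheses mentioned in \S\ref{sec:int}, Theorem~5.6 of \cite{FL} says that an interior witness exists if and only if the columns of $H$ are, up to order and non-zero scaling, the vectors $\mu_j\e_j-x$, for some $x>\zero$ and $\mu>\zero$. The witness $A_\beta x$ is unique up to scaling \emph{for each ordering} of the columns. Trying up to $m(m-1)$ candidates gives an $O(m^4)$ test.

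\head{Some related literature.}
Fampa and Lee also treat $m=2$, and interior witnesses for bases with slack columns when $m=3$. For $m\geq3$, they show that a boundary witness requires a zero entry in $H$. Cai and Cai \cite{Cai} extend the 100\% rule to changes in the other data. The tolerance approach of Wendell \cite{Wendell} certifies boxes, but it needs the basis; see \cite{WW} for a survey. Apart from signs, the first two alternatives of Theorem~\ref{thm:char} below say that the columns of $A_\beta$ and the unit vectors form two simplices in perspective from $b$. Perspective simplices are a classical topic; see \cite{Gerber}, for example. In \S\ref{sec:opt}, we use Dantzig's greedy solution of the continuous knapsack problem \cite{Dantzig}. We know of no earlier determination of the largest region certifiable from the report.

\section{Tightness for every basis and every right-hand side}\label{sec:tight}

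\subsection{The characterization}

We work with $A_\beta$ rather than with its inverse. The starting point is a small variation on \cite[Lemmas~4.1 and~5.3, Proposition~7.3(a)]{FL}.

\begin{lemma}\label{lem:hit}
A point $b\in\B$ is a witness if and only if, for every structural column $g$, there are $\mu>0$, $\theta\in\R$ and $i$ with $\mu g=b+\theta\e_i$.
\end{lemma}

\begin{proof}
If $g$ is slack, then $b+tg\in\B$ for all $t\geq0$. So the bound in the direction of $g$ is infinite, and $g\in\K(b)$. If $\mu g=b+\theta\e_i$ with $\mu>0$, then $\mu g$ is one of the points \eqref{eq:cross}, and again $g\in\K(b)$. This proves sufficiency. Conversely, if $\K(b)=\B$, then the extreme ray spanned by a structural column contains a non-zero generator of $\K(b)$, and that generator cannot be $\pm\e_i$.
\end{proof}

In particular, positive multiples of witnesses are witnesses, and $\zero$ is not a witness when $r\geq1$.

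\begin{theorem}\label{thm:char}
Let $m\geq2$, let $A_\beta$ be any non-singular matrix, and let $b\in\R^m$. Then $b$ is a witness if and only if the columns of $A_\beta$ can be ordered so that one of the following holds, for some $\alpha\in\R^m_+$ and $d\in\R^m$.
\begin{itemize}
\item[(i)] $A_\beta=b\alpha^\top+\diag(d)$, and $d_j\neq0$ and $b_j/d_j\geq0$ for all $j$.
\item[(ii)] $A_\beta=b\alpha^\top+\diag(d)$, and $d_j\neq0$ and $b_j/d_j\leq0$ for all $j$, and $1+\sum_j\alpha_jb_j/d_j<0$.
\item[(iii)] There are indices $l\neq i$ such that $g^j=\alpha_jb+d_j\e_j$ and $d_j\neq0$ for all $j\neq l$, while $g^l=\alpha_lb+d_l\e_i$ and $d_id_l\leq0$.
\end{itemize}
Whether a given $b$ is a witness can be decided in $O(N)$ operations.
\end{theorem}

\begin{proof}
By a \emph{representation} of a column, we mean an expression $g^j=\alpha_jb+d_j\e_i$ with $\alpha_j\geq0$. A slack column has one with $\alpha_j=0$, and any representation of a structural column has $\alpha_j>0$. By Lemma~\ref{lem:hit}, $b$ is a witness if and only if every column has a representation and $Hb\geq\zero$.

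Suppose that every column has a representation, and fix any one for each. Let $I$ be the set of indices $i$ for which $\e_i$ is used with a non-zero coefficient. The columns lie in the span of $b$ and $\{\e_i:i\in I\}$, so $|I|\geq m-1$.

If $|I|=m$, we can order the columns so that $A_\beta=b\alpha^\top+\diag(d)$, with all $d_j\neq0$. As in the Sherman--Morrison formula, put $y_j:=b_j/d_j$ and $\delta:=1+\alpha^\top y$, so that $A_\beta y=\delta b$. We have $\delta\neq0$, as otherwise $y=\zero$ and so $\delta=1$. Hence $Hb=y/\delta$. This is non-negative exactly when $y\geq\zero$ (which implies $\delta>0$), or $y\leq\zero$ and $\delta<0$. These are (i) and (ii).

Suppose instead that $I$ omits one index $l$. For each $j\neq l$, choose a column using $\e_j$ with a non-zero coefficient, and call it $g^j$. The remaining column is $g^l=\alpha_lb+d_l\e_i$ with $i\neq l$, where any such $i$ will do if $d_l=0$. Then
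\[
d_ig^l-d_lg^i=\delta b,\qquad\text{where }\delta:=d_i\alpha_l-d_l\alpha_i,
\]
and $\delta\neq0$ because the columns are independent. So the only entries of $Hb$ that can be non-zero are $d_i/\delta$ and $-d_l/\delta$. If $d_id_l>0$, one of them is negative. If $d_id_l\leq0$, then $d_i\delta\geq0$, and both are non-negative. This is (iii).

The argument applies to any choice of representations, so once we have them, $O(m)$ further operations suffice. For a structural column $g$, we need $\mu>0$ such that $\mu g-b$ has at most one non-zero entry. This vector must vanish in one of any two fixed positions of $\supp(g)$, which leaves two values of $\mu$. Neither works if $|\supp(b)|>|\supp(g)|+1$, and otherwise each is checked in $O(|\supp(g)|)$ operations. The total is $O(N)$.
\end{proof}

The setting of \cite[Theorem~5.6]{FL} is the part of (i) and (ii) in which $\alpha$ and $b$ have no zero entry. In (iii), the witness lies on a face of $\B$ of dimension at most two.

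\subsection{Finding all witnesses in linear time}

Now only $A_\beta$ is given. The key point is that two structural columns nearly determine $b$.

\begin{lemma}\label{lem:cand}
Let $g,g'$ be distinct structural columns. In $O(m)$ operations we can list at most six vectors, the \emph{candidates} of the pair, such that every witness outside $\spn\{g,g'\}$ is a positive multiple of a candidate.
\end{lemma}

\begin{proof}
Let $b$ be such a witness. After scaling $b$, Lemma~\ref{lem:hit} gives $g=b+\theta\e_i$ and $\lambda g'=b+\theta'\e_{i'}$, with $\lambda>0$. As $b,g,g'$ are independent, so are $b,\theta\e_i,\theta'\e_{i'}$. Hence $g-\lambda g'$ has exactly two non-zero entries, in positions $i$ and $i'$. Also $b$, and therefore $g$, has a non-zero entry elsewhere. So $\supp(g)\cup\supp(g')$ has at least three elements. Fix any three. One of them, $k$, is neither $i$ nor $i'$, and then $\lambda=g_k/g'_k$. This leaves three values of $\lambda$ and, for each, two values of $i$. These determine $b=g-(g_i-\lambda g'_i)\e_i$.
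\end{proof}

\begin{lemma}\label{lem:unique}
Suppose that $r\geq3$, and that the supports of the structural columns together cover at least four rows. Then there is at most one witness, up to positive scaling.
\end{lemma}

\begin{proof}
Suppose that $b,b'$ are witnesses on different rays. As $\B$ is pointed, they span a plane $\Pi$. By Lemma~\ref{lem:hit}, we can scale each structural column $g$ positively so that
\[
g=b+\theta\e_i=\lambda b'+\theta'\e_{i'},
\]
where $\lambda>0$, $\theta,\theta',i,i'$ depend on $g$. The non-zero vector $v_\lambda:=\lambda b'-b=\theta\e_i-\theta'\e_{i'}$ has one or two non-zero entries, and $\supp(g-b)\subset\supp(v_\lambda)$. If it has one, then $g\in\Pi$. If it has two, split it as $v_\lambda=v'+v''$, where $v',v''$ each have one non-zero entry; then $g$ is $b+v'$ or $b+v''$. Either way, a given $\lambda$ serves at most two columns.

As $r\geq3$, two different values $\lambda,\lambda'$ occur, and $v_\lambda,v_{\lambda'}$ span $\Pi$. So every vector of $\Pi$, and hence every structural column, is supported on $\supp(v_\lambda)\cup\supp(v_{\lambda'})$. By hypothesis, these two supports must then be disjoint and of size two. It follows that no vector of $\Pi$ has exactly one non-zero entry, and that only multiples of $v_\lambda$ or $v_{\lambda'}$ have two. Thus no third value occurs, and one value, say $\lambda$, serves two columns $g=b+v'$ and $g'=b+v''$. Then
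\[
g+g'=b+\lambda b'.
\]
Because $\cone\{g,g'\}$ is a face of $\B$, it contains both $b$ and $b'$. So $\Pi=\spn\{g,g'\}$, and $\Pi$ contains $g-b=v'$, which has exactly one non-zero entry. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:set}
For every non-singular $A_\beta$, the set of all witnesses has the following description, which can be computed in $O(N)$ operations.
\begin{itemize}
\item[(a)] If $r=0$, it is $\B$.
\item[(b)] If $r=1$, let $g$ be the structural column, and let $l$ be the row met by no slack column. Write $g=g_l\e_l+\sum_j\gamma_jg^j$, summing over the slack columns. The witnesses are the positive multiples of the vectors $g+tg^j$, with $g^j$ slack and $t\geq0$, and of the vectors $g+tg_l\e_l$, with $t\geq-1$ and $t\gamma\leq\zero$.
\item[(c)] If $r=2$, let $g,g'$ be the structural columns. Let $\Lambda$ be the set of the (at most two, non-zero) numbers $\lambda$ for which $\lambda g+g'$ has exactly one non-zero entry. The witnesses are the positive multiples of those candidates of the pair that pass the test of Theorem~\ref{thm:char}, together with the non-zero vectors $sg+s'g'$ such that $s,s'\geq0$ and
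\[
\bigl(s'=0\text{, or }s>\lambda s'\text{ for some }\lambda\in\Lambda\bigr)
\quad\text{and}\quad
\bigl(s=0\text{, or }s'>s/\lambda\text{ for some }\lambda\in\Lambda\bigr).
\]
\item[(d)] If $r\geq3$, fix any three structural columns. The witnesses are the positive multiples of those candidates of the three pairs that pass the test of Theorem~\ref{thm:char}. If $r\geq4$, there is at most one witness, up to positive scaling.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a), noted in \cite{FL}, is immediate from Lemma~\ref{lem:hit}.

(b) By Lemma~\ref{lem:hit}, the witnesses are the positive multiples of the points of $\B$ on the lines $g+\R\e_i$. For $i\neq l$, these are the first family. For $i=l$, note that $g_l\neq0$ and $g+tg_l\e_l=(1+t)g-t\sum_j\gamma_jg^j$, which gives the second.

(c) Lemma~\ref{lem:cand} covers the witnesses outside $\spn\{g,g'\}$. Any other witness is a non-zero $b=sg+s'g'$ with $s,s'\geq0$. If $s'=0$, the condition of Lemma~\ref{lem:hit} holds for $g$. If $s'>0$, then $b-\mu g=(s-\mu)g+s'g'$ is a multiple of a unit vector exactly when $\mu=s-\lambda s'$ with $\lambda\in\Lambda$, and we need $\mu>0$. The condition for $g'$ follows in the same way. We have $0\notin\Lambda$ because $g'$ is structural. For $\lambda\in\Lambda$, the vector $\lambda g+g'$ vanishes in one of any two fixed positions of $\supp(g)$. So $|\Lambda|\leq2$, and we find $\Lambda$ in $O(m)$ operations.

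(d) The planes spanned by the three pairs have only $\zero$ in common. So each witness lies outside one of them, and Lemma~\ref{lem:cand} applies. There are at most $18$ candidates, each tested in $O(N)$ operations. Four independent columns cover at least four rows, so Lemma~\ref{lem:unique} gives the last claim.
\end{proof}

\begin{example}
The bound $r\geq4$ is sharp. If the columns of $A_\beta$ are $(4,2,1)^\top$, $(1,4,2)^\top$ and $(2,1,4)^\top$, then $\frac12g^2$ and $2g^3$ each differ from $g^1$ in one entry. So $g^1$ is a witness, and by symmetry so are $g^2$ and $g^3$.

For another example, let $m\geq4$, and take $g^j=\e+\e_j$ for $j<m$ and $g^m=\e$. Then $b=\e$ is a witness of type (iii). It is the only one up to scaling, and it lies on an extreme ray of $\B$. A test for interior witnesses finds nothing here.
\end{example}

\subsection{Two consequences}

A parameter count in \cite[\S5]{FL} predicts the following codimension for bases with an interior witness. It is correct, and allowing boundary witnesses does not change it.

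\begin{corollary}
For $m\geq3$, the non-singular matrices that have a witness form a semialgebraic subset of $\R^{m\times m}$ of codimension exactly $m^2-3m+1$. The same holds for those that have an interior witness.
\end{corollary}

\begin{proof}
Both sets are projections of sets defined by polynomial conditions. A matrix with a witness has one of unit length. So by Theorem~\ref{thm:char}, both sets lie in finitely many polynomial images of $\{(b,\alpha,d):\|b\|=1\}$, which has dimension $3m-1$.

Conversely, take $b,\alpha,d>\zero$ with $b_1=1$, and let $M:=b\alpha^\top+\diag(d)$. Then $\det M=(1+\sum_j\alpha_jb_j/d_j)\prod_jd_j\neq0$, and $b$ is an interior witness, by the proof of Theorem~\ref{thm:char}. The parameters can be recovered from $M$. Indeed, $\alpha_j=M_{1j}$ for $j\geq2$; then $b_k=M_{kj}/\alpha_j$ for any $j\notin\{1,k\}$; then $\alpha_1=M_{21}/b_2$; and the diagonal gives $d$. So the dimension is exactly $3m-1$.
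\end{proof}

For bandwidth $k$, Fampa and Lee settle $k=1$, and they report that there is no witness when $m>2k+1$ or $(k,m)=(2,5)$ \cite[Theorem~8.2, Remark~8.9]{FL}. The exact threshold is as follows.

\begin{corollary}
Let $k\geq1$, and consider the bases whose $(i,j)$ entry is non-zero exactly when $|i-j|\leq k$. Some such basis has a witness if and only if $m\leq k+2$.
\end{corollary}

\begin{proof}
If there is a witness, then by Lemma~\ref{lem:hit} some $\mu g^1-\mu'g^m$, with $\mu,\mu'>0$, has at most two non-zero entries. But when $m\geq k+3$, it is non-zero in rows $1$, $2$, $m-1$ and $m$. For $m\leq k+1$, take $\e\e^\top+I$. For $m=k+2$, subtract from $\e\e^\top$ the anti-diagonal matrix with entries $1,\frac12,\ldots,\frac12,1$. These matrices are non-singular by the determinant formula above, and $b=\e$ satisfies (i) and (ii) of Theorem~\ref{thm:char}, respectively.
\end{proof}

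\section{The best possible rule}\label{sec:opt}

The cone rule uses only the fact that $\B$ is a closed convex cone containing the points \eqref{eq:cross}. We know more: $\B$ has just $m$ facets, and they must cut off as many as $2m$ coordinate moves at exactly the reported bounds. One might expect this to certify further right-hand sides.

Call a non-singular $m\times m$ matrix \emph{consistent} if, as a basis matrix, it is feasible for $b$ and gives the same report as $A_\beta$. Let $\Opt(b)$ be the intersection of the feasibility cones of all consistent matrices. Then
\[
\K(b)\subset\Opt(b)\subset\B .
\]
Each consistent matrix is the optimal basis of some problem (P), for instance the one with no other columns. So $\Opt(b)$ is precisely the largest set that can be certified by a rule that sees only the report and never errs.

\subsection{Three lemmas}

Multiplying the equations of (P) by non-zero constants, we assume that $b\in\{0,1\}^m$, and we put $S:=\supp(b)$. Define
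\[
\ell_i:=-1/U_i\in[-\infty,0],\qquad u_i:=-1/L_i\in[0,+\infty].
\]
An infinite bound gives the value $0$, and a zero bound gives an infinite value. Always $\ell_i<u_i$. Let
\begin{align*}
P&:=\{y\in\R^m:~b^\top y=1,~\ell\leq y\leq u\},\\
C&:=\{y\in\R^m:~b^\top y=0,~y_i\geq0\text{ if }\ell_i>-\infty,~y_i\leq0\text{ if }u_i<+\infty\}.
\end{align*}
When $P$ is non-empty, $C$ is its recession cone.

\begin{lemma}\label{lem:dual}
The dual cone of $\K(b)$ consists of the positive multiples of the vectors in $P\cup C$. A non-singular matrix is the inverse of a consistent matrix if and only if, after positive scaling, its rows lie in $P\cup C$ and satisfy the following two conditions.
\begin{itemize}
\item[(F)] For each $i$ and each finite non-zero $t\in\{\ell_i,u_i\}$, some row $y\in P$ has $y_i=t$.
\item[(I)] Whenever $u_i=+\infty$ (resp.\ $\ell_i=-\infty$), some row $y\in C$ has $y_i>0$ (resp.\ $y_i<0$).
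\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:cross}, $y$ is in the dual cone if and only if $b^\top y+\theta y_i\geq0$ for all $i$ and all real $\theta\in[L_i,U_i]$. This forces $b^\top y\geq0$. It says $y\in P$ when $b^\top y=1$, and $y\in C$ when $b^\top y=0$.

The rows of a matrix lie in the dual cone exactly when its inverse is feasible for $b$ and has ranges containing the reported ones. In that case, a finite bound $L_i$ is reproduced exactly when some row has $b^\top y+L_iy_i=0$ and $y_i>0$. For $L_i<0$, this means $y\in P$ and $y_i=u_i$. For $L_i=0$, it means $y\in C$ and $y_i>0$. The bounds $U_i$ are treated in the same way.
\end{proof}

From now on, we scale the rows of $H$ to lie in $P\cup C$; they satisfy (F) and (I). Given a trial right-hand side $\hat b$, we call $y$ \emph{separating} if $\hat b^\top y<0$. To show that $\hat b\notin\Opt(b)$, we need $m$ independent rows as in Lemma~\ref{lem:dual}, one of them separating. We will twice use the following observation.
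\begin{itemize}
\item[($*$)] Let $F_1,\ldots,F_n\subset\R^n$ be convex, and suppose that some choice $w^k\in F_k$ is linearly independent. Then independent choices exist arbitrarily near any choice $y^k\in F_k$.
\end{itemize}
Indeed, the determinant of the points $(1-t)y^k+tw^k$ is a non-zero polynomial in $t$.

The next lemma handles non-degenerate reports by itself. The idea is to run the greedy knapsack algorithm in every cyclic order, so that each row takes care of two bounds.

\begin{lemma}\label{lem:cyclic}
Let $Q:=\{y\in\R^n:a^\top y=1,~\ell\leq y\leq u\}$, where $a\in\{0,1\}^n$ and $\ell<u$ are finite, and suppose that $Q$ spans $\R^n$. Let $\varphi$ be a linear function, and let $\epsilon>0$. Then there are $n$ linearly independent points of $Q$ among which every coordinate attains both its maximum and its minimum over $Q$, and at one of which $\varphi<\min_Q\varphi+\epsilon$.
\end{lemma}

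\begin{proof}
For points of $Q$, linear and affine independence coincide. If $a_i=0$, then $Q=Q'\times[\ell_i,u_i]$, and we use induction. Extend the $n-1$ points for $Q'$ by an endpoint of $[\ell_i,u_i]$ that is best for $\varphi$, and add a copy of one of them with the other endpoint. So we may assume that $a=\e$. For $n\leq2$, take the vertices of $Q$. Let $n\geq3$.

Translating by $-\ell$, we replace $Q$ by $\{z:\e^\top z=T,~\zero\leq z\leq w\}$, where $w:=u-\ell>\zero$ and $T:=1-\e^\top\ell$. Put $W:=\e^\top w$. As $\dim Q=n-1$, we have $0<T<W$. So no coordinate is constant on $Q$, and linear and affine independence still coincide. Because $n\geq3$,
\begin{equation}\label{eq:big}
w_i\geq T\ \text{ and }\ w_j\geq W-T\quad\Longrightarrow\quad i=j.
\end{equation}
Number the coordinates so that the coefficients of $\varphi$ are non-decreasing, and read indices modulo $n$. Let $F_k$ be the set of points of $Q$ that both maximize $z_k$ and minimize $z_{k-1}$. Filling the coordinates to capacity in the order $k,k+1,\ldots,k-1$, until the total reaches $T$, gives a point of $F_k$. For $k=1$, this point also minimizes $\varphi$. By ($*$), it suffices to find one independent choice $z^k\in F_k$.

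There are three types of $F_k$.
\begin{enumerate}
\item If $w_k\geq T$, then $F_k=\{T\e_k\}$.
\item If $w_{k-1}\geq W-T$, then $F_k=\{w-(W-T)\e_{k-1}\}$.
\item Otherwise, $F_k=\{z\in Q:z_k=w_k,~z_{k-1}=0\}$. Here $0<T-w_k<W-w_k-w_{k-1}$, so the relative interior of $F_k$ consists of its points with $0<z_j<w_j$ for all $j\notin\{k-1,k\}$.
\end{enumerate}
The points of types 1 and 2 are together affinely independent. This is clear if only one of these types occurs. If both occur, then \eqref{eq:big} leaves just two such points, $T\e_i$ and $w-(W-T)\e_i$, and they are distinct.

Choose $z^k$ in the relative interior of $F_k$, for all $k$, so as to maximize the rank. Suppose that these points are dependent. Then some $z^k$ of type 3 is a linear combination of the others, and by maximality their span contains $F_k$. Let $\psi$ be a non-zero linear function vanishing on this span. As $\psi$ vanishes on $F_k$, its coefficients outside $\{k-1,k\}$ are all equal. Hence, on $Q$,
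\[
\psi(z)=s\,(w_k-z_k)-s'z_{k-1},\qquad\text{with }(s,s')\neq(0,0).
\]
The point $z^{k+1}$ minimizes $z_k$, so it has $w_k-z_k>0$. The point $z^{k-1}$ maximizes $z_{k-1}$, so it has $z_{k-1}>0$. Evaluating $\psi$ at these two points shows that $ss'>0$. So, among the chosen points, $z_{k-1}$ is a strictly decreasing function of $z_k$. It follows that \emph{each} of $z^{k+1}$ and $z^{k-1}$ both minimizes $z_k$ and maximizes $z_{k-1}$ over $Q$.

If $n=3$, this makes $z^{k+1}$ equal to $z^{k-1}=z^{k+2}$. But one of these maximizes $z_{k+1}$ and the other minimizes it, a contradiction.

If $n\geq4$, then at a relative interior point of a set $F_j$ of type 3, every coordinate outside $\{j-1,j\}$ can move in both directions. So neither $F_{k+1}$ nor $F_{k-1}$ has type 3. As $z^{k+1}_{k-1}>0$, the set $F_{k+1}$ has type 2, and $w_k\geq W-T$. As $z^{k-1}_k<w_k$, the set $F_{k-1}$ has type 1, and $w_{k-1}\geq T$. This contradicts \eqref{eq:big}.
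\end{proof}

Now we prepare for degeneracy. Let $Z$ be the set of indices having a zero bound, that is, those for which $[\ell_i,u_i]$ is unbounded. Let $Z_0:=\{i:L_i=U_i=0\}$, and let $J$ be the complement of $Z$. The cone $C$ lies in the subspace
\[
V:=\{y\in\R^m:~b^\top y=0,~y_J=\zero\}.
\]
A vector of $C$ that is non-zero throughout $Z\setminus Z_0$ is interior to $C$ relative to $V$. Put $\nu:=1$ if $Z_0=\emptyset$, and $\nu:=2$ otherwise.

\begin{lemma}\label{lem:zero}
Suppose that $Z\neq\emptyset$. Then $H$ has at least $\nu$ rows in $C$, and $C$ spans $V$. There are $\nu$ vectors of $C$, each with support $Z$, that together satisfy (I). If $C$ contains a separating vector, then one of them can be chosen separating.
\end{lemma}

\begin{proof}
The rows of $H$ in $C$ satisfy (I). So there are at least $\nu$ of them, no coordinate in $Z$ vanishes identically on $V$, and their sum is non-zero throughout $Z\setminus Z_0$. Hence $C$ has non-empty interior in $V$, and the vectors with support $Z$ are dense in $C$. Let $\xi$ be one of them, separating if $C$ has a separating vector. If $Z_0=\emptyset$, then $\xi$ alone satisfies (I).

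Otherwise, it suffices to find $\xi'\in V$ with the signs of $\xi$ on $Z\setminus Z_0$ and the opposite signs on $Z_0$. A pattern of strict signs on $Z$ is realized in $V$ exactly when $Z\cap S$ is empty or carries both signs. If $Z_0\cap S=\emptyset$, the required pattern agrees with that of $\xi$ on $Z\cap S$, so it is realized. If $Z_0\cap S=\{i\}$, then $H$ has rows in $C$ with either sign at $i$. So both signs occur among the forced signs on $(Z\setminus Z_0)\cap S$, and the pattern is again realized. If $Z_0\cap S$ contains distinct $i$ and $j$, first add to $\xi$ a large multiple of $\pm(\e_i-\e_j)$, choosing the sign so that $\hat b^\top\xi$ does not increase. Then $\xi_i\xi_j<0$, and the required pattern has both signs on $\{i,j\}$.
\end{proof}

\subsection{Optimality, and the two exceptions}

We call a report \emph{exceptional} if $m\in\{3,4\}$ and, after the scaling above and a renumbering of the equations,
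\begin{equation}\label{eq:exc}
\begin{gathered}
b_1=b_2=b_3=1,\qquad L_1=0<U_1,\qquad L_2<0=U_2,\qquad -\infty<L_3<0<U_3<+\infty,\\
\ell_3<1-\ell_1-u_2<u_3,\qquad\text{and, if $m=4$,}\quad b_4=L_4=U_4=0.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:opt}
Let $m\geq2$ and $b\in\B$.
\begin{itemize}
\item[(a)] If the report is not exceptional, then $\Opt(b)=\K(b)$. In particular, this holds whenever $m\geq5$, and whenever $b$ is interior to $\B$.
\item[(b)] If the report is exceptional, then $\Opt(b)\neq\K(b)$. In the coordinates of \eqref{eq:exc}, $\Opt(b)$ is the set of $\hat b$ with
\begin{equation}\label{eq:best}
\begin{pmatrix}1&-1&0\\ 1-u_2-\ell_3&u_2&\ell_3\\ \ell_1&1-\ell_1-u_3&u_3\end{pmatrix}
\begin{pmatrix}\hat b_1\\ \hat b_2\\ \hat b_3\end{pmatrix}\geq\zero
\end{equation}
and, if $m=4$, with $\hat b_4=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\hat b\notin\K(b)$. By Lemma~\ref{lem:dual}, $P\cup C$ contains a separating vector. We construct $m$ independent rows in $P\cup C$ that satisfy (F) and (I) and include a separating row.

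\smallskip
\emph{Case 1: $C$ contains a separating vector.} Then $Z\neq\emptyset$. Keep the rows of $H$ that lie in $P$; they satisfy (F). Replace the rows in $C$ by the $\nu$ vectors of Lemma~\ref{lem:zero}, with repetitions as needed. As $H$ is non-singular, ($*$) shows that an arbitrarily small change of the new rows within $C$ makes the matrix non-singular. Condition (I) and separation are strict inequalities, so they survive.

\smallskip
In the remaining cases, $C$ has no separating vector. So $P\neq\emptyset$, and $\hat b^\top y$ attains a negative minimum on $P$.

\smallskip
\emph{Case 2: $Z\cap S=\emptyset$.} Then $P=Q\times\prod_{i\in Z}[\ell_i,u_i]$, with $Q\subset\R^J$ a polytope, and $V=\R^Z$. As the rows of $H$ span $\R^m$, the polytope $Q$ spans $\R^J$. Apply Lemma~\ref{lem:cyclic} with $\varphi(y):=\hat b_J^\top y$. Extend each of the $|J|$ points by setting $y_i$ to its finite endpoint for $i\in Z\setminus Z_0$, and to $0$ for $i\in Z_0$. These values minimize $\hat b_iy_i$, which is bounded below. So for small $\epsilon$, one of the extended points is separating. They satisfy (F), because every value required by (F) is attained on $P$, by a row of $H$, and so is an extreme value of its coordinate. If $Z=\emptyset$, we are done. Otherwise, extend the rows of $H$ in $C$ to a basis of $V$ lying in $C$, and adjoin it. This gives (I), and the resulting matrix is block triangular and non-singular.

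\smallskip
\emph{Case 3: $Z\cap S\neq\emptyset$.} Now $\dim V=|Z|-1$, and $\dim V\geq\nu$ by Lemma~\ref{lem:zero}. It suffices to find a linearly independent set $Y\subset P$ that satisfies (F), contains a minimizer of $\hat b^\top y$, and has
\begin{equation}\label{eq:room}
\dim(V\cap\spn Y)\leq|Z|-1-\nu .
\end{equation}
Indeed, a small generic perturbation in $V$ of the $\nu$ vectors of Lemma~\ref{lem:zero} then stays in $C$, satisfies (I), and is independent together with $Y$. We complete these vectors to a basis of $\R^m$ using rows of $H$. Note that if the $J$-parts of the points of $Y$ are affinely independent, then $Y$ is independent and $V\cap\spn Y=\{\zero\}$, so \eqref{eq:room} holds.

A vector of $C$ with support $Z$ has both signs on $Z\cap S$. So there are distinct $p,q\in Z\cap S$ with $u_p=+\infty$ and $\ell_q=-\infty$. By raising $y_p$ or lowering $y_q$, we see that every point of the box $D:=\prod_{j\in J}[\ell_j,u_j]$ is the $J$-part of a point of $P$. We call such a point a \emph{lift}.

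Choose a minimizer $v$ in a minimal face of $P$. If $v\pm a\in P$, then $a$ lies in the lineality space of $P$, and so $\supp(a)\subset Z_0$. Suppose that $\ell_f<v_f<u_f$ for some $f\notin Z_0$. Taking $a$ along $\e_f$ shows that $f\in S$. Taking $a$ along $\e_f-\e_j$ shows that every other $j\in S$ has $v_j\in\{\ell_j,u_j\}$. So there is at most one such $f$, and if there is one, then $Z_0\cap S=\emptyset$.

\smallskip
\emph{Case 3a: there is no such $f$.} Then $v$ attains every finite endpoint belonging to $Z$, and $v_J$ is a vertex of $D$. Let $Y$ consist of $v$ and, if $J\neq\emptyset$, a lift of the opposite vertex.

\smallskip
\emph{Case 3b: $f\in Z$.} We treat $u_f=+\infty$; for $\ell_f=-\infty$, exchange upper and lower endpoints. The set $Y$ of Case 3a satisfies (F), except possibly for the value $\ell_f$. So assume that (F) requires this value. Then $P':=\{y\in P:y_f=\ell_f\}$ contains a row of $H$. Note that $q\neq f$.

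Suppose first that $p$ can be chosen different from $f$. Then every point of $D$ has a lift in $P'$. If $J\neq\emptyset$, use such a lift in Case 3a. If $J=\emptyset$, let $Y$ consist of $v$ and a point of $P'$. Then the left side of \eqref{eq:room} is $1$. The right side is at least $1$, because $f,p,q\notin Z_0$ gives $|Z|\geq3+|Z_0|\geq2+\nu$.

Otherwise, every $j\in Z\cap S$ other than $f$ has $v_j=u_j$, so $v_J$ has no lift in $P'$. The vertex $u_J$ of $D$ does have one: take a point of $P'$, raise its $J$-part to $u_J$, and lower $y_q$. Hence $u_J\neq v_J$, and in particular $J\neq\emptyset$. Let $Y$ consist of $v$, this lift of $u_J$, and a lift of the vertex opposite to $v_J$ if that vertex is not $u_J$. The $J$-parts are at most three distinct vertices of a box, so they are affinely independent.

\smallskip
\emph{Case 3c: $f\in J$.} Again $v$ attains every finite endpoint belonging to $Z$. Let $v',v''$ be lifts of the two vertices of $D$ that are opposite to $v$ on $J\setminus\{f\}$, with $v'_f=\ell_f$ and $v''_f=u_f$. Then $Y:=\{v,v',v''\}$ satisfies (F). If $|J|\geq2$, the three $J$-parts are affinely independent. If $J=\{f\}$ and one of $\ell_f,u_f$ is $0$, we drop the corresponding point, which (F) does not need; the two remaining $J$-parts are distinct.

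Finally, let $J=\{f\}$ with $\ell_f,u_f\neq0$. We choose the lifts
\[
v':=v+(v_f-\ell_f)(\e_p-\e_f),\qquad v'':=v+(u_f-v_f)(\e_f-\e_q).
\]
Then $Y$ is independent, and $V\cap\spn Y$ is spanned by $\e_p-\e_q$. So \eqref{eq:room} holds unless $|Z|\leq1+\nu$. As $p,q\notin Z_0$, that would force $Z=\{p,q\}\cup Z_0$ with $|Z_0|\leq1$. Then $S=\{p,q,f\}$ and $v_f=1-\ell_p-u_q$. This is \eqref{eq:exc} with $(p,q,f)=(1,2,3)$, which we have excluded.

\medskip
(b) Let $\xi,v',v''$ be the three rows in \eqref{eq:best}. First let $m=3$. Then $C=\R_+\xi$, and by \eqref{eq:exc},
\[
\{y\in P:y_3=\ell_3\}=v'+\R_+\xi,\qquad\{y\in P:y_3=u_3\}=v''+\R_+\xi .
\]
By (I) and (F), the inverse of a consistent matrix has one row in each of these three disjoint sets, and it has no other rows. So every consistent cone contains the cone \eqref{eq:best}. The rows $\xi,v',v''$ are themselves independent and satisfy (F) and (I). Hence $\Opt(b)$ is the cone \eqref{eq:best}. The point $(\ell_1,u_2,1-\ell_1-u_2)^\top$ is a vertex of $P$ different from $v'$ and $v''$, so it is not in $\cone\{\xi,v',v''\}$. Thus $\K(b)$ and $\Opt(b)$ have different dual cones.

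Now let $m=4$. The sets $P$ and $C$ are the products of the previous ones with $\R$, and $\K(b)$ is the product of the previous one with $\{0\}$. Condition (I) requires two rows in $C$, which leaves two in $P$. So the first three coordinates of every row again lie in $\cone\{\xi,v',v''\}$, and $\Opt(b)$ contains the stated set. Conversely, for every $t>0$, the rows $(v',0)$, $(v'',0)$, $(\xi,t)$, $(\xi,-t)$ are independent and satisfy (F) and (I). The intersection of their cones over all $t>0$ is the stated set.
\end{proof}

\begin{example}
Exceptional reports do occur. Let
\[
H=\begin{pmatrix}1&-1&0\\1&1&-1\\-1&0&2\end{pmatrix},\qquad b=(1,1,1)^\top .
\]
The ranges are $[0,1]$, $[-1,0]$ and $[-\frac12,1]$. So \eqref{eq:exc} holds, and the matrix in \eqref{eq:best} is $H$ itself. Thus $\Opt(b)=\B$. The point $\hat b=(2,-1,1)^\top$ has $H\hat b=3\e_1$, but it is separated from $\K(b)$ by $(-1,1,1)^\top\in P$. The last paragraph of the proof turns this into an example with $m=4$, so the bound $m\geq5$ is sharp.
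\end{example}

\begin{corollary}
Suppose that $m\neq3$, or that the report is not exceptional. Then some valid rule certifies all of $\B$ from the report if and only if one of (i)--(iii) of Theorem~\ref{thm:char} holds. For an exceptional report with $m=3$, some valid rule does so if and only if $\B$ is the cone \eqref{eq:best}.
\end{corollary}

\begin{proof}
Such a rule exists exactly when $\Opt(b)=\B$. Apply Theorems~\ref{thm:opt} and~\ref{thm:char}, noting that for an exceptional report with $m=4$, neither $\Opt(b)$ nor $\K(b)$ is full-dimensional.
\end{proof}

So when $r\geq4$, there is at most one ray of nominal right-hand sides from whose report \emph{any} rule can recover $\B$, and Theorem~\ref{thm:set} finds that ray in linear time.

\section{The worst case for bases with a positive inverse}\label{sec:worst}

Let $\tilde\Omega_m$ denote the normalized solid angle of a cone, which is its standard Gaussian measure. Fampa and Lee measure the failure of tightness by $\sigma_m(b):=\tilde\Omega_m(\K(b))/\tilde\Omega_m(\B)$. They study in detail the AR(1) basis, for which $H_{ki}$ is a positive constant times $\rho^{|k-i|}$, with $0<\rho<1$. At $m=3$, they compute the limit of $\sigma_3$ at the boundary point $(1,0,-\rho^2)^\top$. On numerical evidence, they conjecture that it is the infimum over interior $b$ \cite[Proposition~8.16 and the following discussion]{FL}. We prove this in a more general form. The upper bound generalizes their construction; the new part is the lower bound.

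\begin{theorem}\label{thm:worst}
Let $m\geq2$, suppose that $H$ is entrywise positive, and let $\kappa:=\min_{k,i,j}H_{ki}/H_{kj}$. Then
\[
\min_{b\in\B\setminus\{\zero\}}\tilde\Omega_m(\K(b))=2^{-m}\Bigl(1+\frac2\pi\arctan\kappa\Bigr),
\]
and this is also the infimum over the interior of $\B$.
\end{theorem}

\begin{proof}
Every $U_i$ is infinite, so $\K(b)$ is generated by $\R^m_+$ and the points $b+L_i\e_i$. If $b\neq\zero$, one of these points, $v$, is non-zero. It lies on the boundary of $\B$, so $(Hv)_k=0$ for some $k$. Hence its positive part $v^+$ and its negative part $v^-$ are both non-zero. Scale $v$ so that $\e^\top v^+=1$. Then $(Hv^+)_k=(Hv^-)_k$ gives $\e^\top v^-\geq\kappa$.

For each $j$ with $v^-_j>0$, the cone $\K(b)$ contains $v^+-v^-_j\e_j$, because this vector is at least $v$. So it contains
\[
E_j:=\{y:~y_j<0,~~y_i\geq|y_j|\,v^+_i/v^-_j\text{ for all }i\neq j\}.
\]
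These sets are disjoint from each other and from $\R^m_+$. Let $\phi$ be the standard normal density, and let $G(t):=2\int_t^\infty\phi$. The Gaussian tail is log-concave and $G(0)=1$, so $G(v^+_it)\geq G(t)^{v^+_i}$. Therefore the Gaussian measure of $E_j$ is
\[
2^{1-m}\int_0^\infty\phi(s)\prod_{i\neq j}G\bigl(sv^+_i/v^-_j\bigr)\,ds
\ \geq\ 2^{1-m}\int_0^\infty\phi(s)\,G\bigl(s/v^-_j\bigr)\,ds
\ =\ 2^{1-m}\,\frac{\arctan v^-_j}{\pi}.
\]
Here the last integral is twice the measure of a planar sector of angle $\arctan v^-_j$. As $\arctan$ is increasing and subadditive on $\R_+$, we have $\sum_j\arctan v^-_j\geq\arctan\kappa$. Adding the measure $2^{-m}$ of $\R^m_+$ gives the lower bound.

Now let $\kappa=H_{ki}/H_{kj}$. As $H$ is non-singular, $\kappa<1$, and so $i\neq j$. Put $b^*:=\e_i-\kappa\e_j$. Then $Hb^*\geq\zero$ by the minimality of $\kappa$, and $(Hb^*)_k=0$. So all lower bounds at $b^*$ are $0$, and $\K(b^*)=\R^m_++\R_+b^*$. This is the product of an orthant with a planar sector of angle $\frac\pi2+\arctan\kappa$, and it has the stated measure.

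Finally, let $b\to b^*$ through the interior of $\B$. The lower bounds $L_l=-\min_{k'}(Hb)_{k'}/H_{k'l}$ all tend to $0$. So for each $\epsilon>0$, eventually $\K(b)\subset\R^m_++\R_+(b^*-\epsilon\e)$. These cones decrease to $\K(b^*)$ as $\epsilon\downarrow0$. Indeed, if $y\geq t_\epsilon(b^*-\epsilon\e)$ with $t_\epsilon\geq0$, then coordinate $i$ keeps $t_\epsilon$ bounded, and we can pass to a limit. Their measures therefore tend to that of $\K(b^*)$.
\end{proof}

\begin{corollary}
For the AR(1) basis in every dimension $m\geq2$, the infimum of $\sigma_m$ over the interior of $\B$ is
\[
\frac{2^{-m}\bigl(1+\frac2\pi\arctan\rho^{m-1}\bigr)}{\tilde\Omega_m(\B)} .
\]
At $m=3$, the numerator is $\frac18+\frac1{4\pi}\arctan\rho^2$, as conjectured in \cite{FL}.
\end{corollary}

\begin{proof}
Here $\kappa=\rho^{m-1}$.
\end{proof}

By Theorem~\ref{thm:opt}, no other rule based on the report has a better worst case over the interior of $\B$.

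\section{Looking forward}\label{sec:conc}

Theorems~\ref{thm:char} and~\ref{thm:set} close the two gaps in the characterization of tightness that are listed in \cite[\S11]{FL}. Theorem~\ref{thm:opt} shows that, for $m\geq5$, improving on the cone rule requires more information than the report. It says nothing about a user who also exploits $A$, its sparsity pattern, or the identity of the variable that leaves the basis at each bound. It would be interesting to find the best rule, and its complexity, in each of those settings. We have not treated changes in the objective vector. Finally, the statements in \cite{FL} about the \emph{best} case of $\sigma_3$ for the AR(1) basis still rest on numerical checks.

\end{document}
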